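\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\trans}{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Posterior Consistency\\[2pt]
for the Thresholded Correlation Gaussian Process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The main theorem of Li, Li and Kang (2024) asserts posterior consistency for a thresholded Gaussian process model of the correlation between two imaging modalities. We give a proof based on one chi-square test, with no sieve, covering number, derivative bound or general consistency theorem. The printed statement is false, because it involves quantities that the data do not identify. We therefore prove it for the identified parameter, under explicit regularity conditions. The prior is unchanged, the kernel need not be differentiable, and the polynomial bounds linking the number of voxels $m$ to the number of subjects $n$ reduce to $\log n=o(m)$. Applying the same test to leave-one-out posteriors gives uniformity over subjects. This holds for every admissible kernel near the constrained parameter space of the original theorem, and without that restriction for the Mat\'ern kernel used in the original method.

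\vspace{9pt}
\noindent{\it Key words and phrases:}
Chi-square test; Gaussian process; Posterior consistency; Spatially varying correlation.
\end{quotation}

\section{Introduction}

Studies that image the same subjects in two ways often ask where in the brain the two images vary together. \citet{LLK}, henceforth LLK, address this question with the thresholded correlation Gaussian process (TCGP). This prior generates correlation functions that vanish on part of the brain and jump at the edge of that part.

Their main theoretical result, Theorem 2, states that the posterior concentrates near the true correlation function and the true subject-level fields. Its proof uses eight lemmas. It builds a sieve of functions with bounded derivatives, bounds the prior mass outside the sieve, tests the truth against each point of a net, and combines the tests through a covering number. It then appeals to a general theorem of \citet{CGR}.

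In this article, we show that none of these steps is needed. The theorem treats the noise variances as known. The standardized residual sum of squares at the truth is then close to the number of observations. Under any mean vector at a fixed root mean square distance from the truth, it is larger by a fixed proportion. One test thus rejects all such alternatives together, however irregular they are, and only a crude bound on prior mass remains to be checked. The argument is valid for any prior. We can therefore apply it again to a single subject, with the posterior from the other subjects as the prior.

The theorem cannot be proved exactly as printed. It compares the subject-level fields at locations where they do not enter the likelihood, and it places the posterior on a constrained space that has prior probability zero (Proposition~\ref{prop:false}). We compare each field only where it is active. We handle the constraint both as LLK do, by restricting attention to draws that satisfy it, here up to a tolerance, and by rescaling every draw so that it does. Some regularity of the true fields and of the voxel locations must also be assumed. Section~\ref{sec:theory} lists each change and the cases left uncovered.

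Three lines of earlier work are relevant. The first is consistency for Gaussian process priors by sieves and tests \citep{GR,CS}, which was carried to thresholded processes by \citet{SK} and \citet{KRS}, and to the present model by LLK. We know of no other proof for this model. We take from LLK the representation of the correlation through a mean, and the use of a second moment constraint to identify it. The second line obtains consistency from prior mass alone by raising the likelihood to a power below one \citep{WH,BPY}. We work with the ordinary posterior. The third is Gaussian signal detection, where the power of the chi-square test outside a ball is classical \citep{IS}. In Bayesian regression, \citet{Jeong} uses this statistic to detect an inflated variance, while treating the mean by a covering. Our Lemma~\ref{lem:chi} inserts the test into the argument of \citet{Schwartz}, and discards sets of exponentially small prior mass as in \citet{BSW}. These tools are not new. Our contribution is to show that they suffice.

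Section~\ref{sec:model} recalls the model, and Section~\ref{sec:theory} states the results. Complete proofs follow the references.

\section{Spatially Varying Correlation Model}
\label{sec:model}

\subsection{Model and prior}

Let $\B\subset\mathbb R^d$ be compact and convex. Two images $Y_{1,i}$ and $Y_{2,i}$ are recorded for subjects $i=1,\ldots,n$ at voxels $v_1,\ldots,v_m\in\B$. With $Y_{\pm,i}=(Y_{1,i}\pm Y_{2,i})/2$, the model of LLK is
\begin{equation}\label{eq:model}
Y_{\pm,i}(v_j)=\mu_{\pm,i}(v_j)+\varepsilon_{\pm,i}(v_j),
\qquad \mu_{\pm,i}=\sigma_\pm E_{\pm,i}.
\end{equation}
Here $\varepsilon_{\pm,i}=(\varepsilon_{1,i}\pm\varepsilon_{2,i})/2$, and the $\varepsilon_{k,i}(v_j)\sim\mathrm N\{0,\tau_k^2(v_j)\}$ are independent. As in the theory of LLK, $\tau_1$ and $\tau_2$ are given. We take them to be positive and continuous. The noise covariance matrix has eigenvalues $\tau_k^2(v_j)/2$, which are thus bounded away from zero and infinity.

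The amplitudes satisfy $\sigma_\pm\ge0$ and $\sigma_+\sigma_-=0$. They correspond one-to-one to the correlation function
\begin{equation}\label{eq:rho}
\rho=H(\sigma_+)-H(\sigma_-),\qquad
H(x)=\frac{x}{(x^2+\tau_1^2)^{1/2}}\cdot\frac{x}{(x^2+\tau_2^2)^{1/2}}.
\end{equation}
The parameter is $\theta=(\rho,E_+,E_-)$, where $E_\pm=(E_{\pm,1},\ldots,E_{\pm,n})$. Given a threshold $\omega\ge0$ and a stationary kernel $\kappa$, the prior is
\begin{equation}\label{eq:prior}
\sigma_\pm=\pm\xi\,I(\pm\xi>\omega),\qquad
\xi,\ E_{+,i},\ E_{-,i}\ \text{ independent }\mathrm{GP}(0,\kappa).
\end{equation}
The resulting law of $\rho$ is the TCGP.

\subsection{Normalized representation}

The likelihood depends only on the products $\sigma_\pm E_{\pm,i}$. To separate the factors, LLK impose the constraint
\begin{equation}\label{eq:constraint}
\sum_{i=1}^nE_{\pm,i}(v)^2=C_v,\qquad v\in\B,
\end{equation}
for given numbers $C_v$. Let $\Theta$ be the set of parameters that satisfy it. Every $\theta$ has a representative $\bar\theta\in\Theta$ with the same means $\mu_{\pm,i}$, namely
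\[
\bar\sigma_\pm=w_\pm\sigma_\pm,\qquad \bar E_{\pm,i}=E_{\pm,i}/w_\pm,\qquad
w_\pm(v)=\Big\{C_v^{-1}\sum_{i=1}^nE_{\pm,i}(v)^2\Big\}^{1/2},
\]
with $\bar\rho$ obtained from \eqref{eq:rho}. Where $w_\pm(v)=0$, set $\bar E_{\pm,i}(v)=(C_v/n)^{1/2}$. On $\Theta$ we have $\bar\theta=\theta$. The posterior law of $\bar\theta$ is a probability measure on $\Theta$, as the theorem of LLK requires.

\section{Theory}
\label{sec:theory}

We first fix the assumptions and the distance. We then treat identifiability, prior support and consistency in turn.

\subsection{Notations and definitions}

For $x\in\mathbb R^N$, write $\|x\|=(N^{-1}\sum_lx_l^2)^{1/2}$ and $\|x\|_1=N^{-1}\sum_l|x_l|$, so that $\|x\|_1\le\|x\|$. Inside these norms a function stands for its vector of voxel values, whereas $\|f\|_\infty$ is the supremum over $\B$. Thus $\sigma=(\sigma_+,\sigma_-)$ and $\mu_i=(\mu_{+,i},\mu_{-,i})$ lie in $\mathbb R^{2m}$, and $\mu=(\mu_1,\ldots,\mu_n)$ lies in $\mathbb R^{2mn}$. A subscript $0$ marks true values, and $\Ebb_0$ is expectation under the truth. We write $\pr(\cdot)$ for the prior and $\pr(\cdot\mid Y)$ for the posterior. Constants do not depend on $m$ or $n$.

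\begin{assumption}\label{as:truth}
(a) There are non-empty open subsets $\R_1,\R_{-1}$ of $\B$ with disjoint closures such that $\rho_0=0$ on $\R_0=\B\setminus(\R_1\cup\R_{-1})$. On $\R_{\pm1}$, the function $\pm\rho_0$ is positive, continuous, and bounded away from $0$ and $1$.
(b) We have $\theta_0\in\Theta$, with $C_v\ge c^2n$ for a constant $c>0$. The functions $E_{\pm,i,0}$, over all $i$ and $n$, are uniformly bounded and equicontinuous.
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel $\kappa(v,v')=\kappa(v-v')$ is continuous and integrable on $\mathbb R^d$, with positive integral, and $\mathrm{GP}(0,\kappa)$ has continuous paths on $\B$.
\end{assumption}

\begin{assumption}\label{as:design}
We have $m\to\infty$, $\log n=o(m)$, and
\begin{equation}\label{eq:layer}
\lim_{r\downarrow0}\ \limsup_{m\to\infty}\ m^{-1}\#\{j:0<\mathrm{dist}(v_j,\R_0)<r\}=0.
\end{equation}
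\end{assumption}

Assumptions \ref{as:truth}(a) and \ref{as:kernel} and the growth condition are weaker than their counterparts in LLK. There $\rho_0$ is piecewise smooth up to the boundary, $\kappa$ is a smooth product of probability densities, and $m$ lies between two powers of $n$. The bound $C_v\ge c^2n$ is our reading of their second moment condition. It includes $C_v=n$, the value that matches the prior and makes $\rho_0$ the correlation of the two images.

Boundedness, equicontinuity and \eqref{eq:layer} are additions, and some conditions of this kind are unavoidable. The assumptions of LLK allow the values $E_{\pm,i,0}(v_j)$ to be arbitrary signs. Each sign is then observed once, with noise, and no method recovers them. Their assumptions also allow the voxels to collapse arbitrarily fast onto a boundary point of $\R_1$ from both sides, where the prior cannot resolve the jump. Condition \eqref{eq:layer} holds for regular grids whenever the boundaries of $\R_{\pm1}$ have Lebesgue measure zero.

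By Assumption~\ref{as:truth}, we can fix $M\ge1$ and $a>0$ such that $\sigma_{\pm,0}\le M$ and $|E_{\pm,i,0}|\le M$ on $\B$, and $\sigma_{\pm,0}\ge2a$ on $\R_{\pm1}$. The constant $a$ may be taken as small as we wish.

\begin{definition}\label{def:norm}
Let $\Delta_{\pm,i}=\|E_{\pm,i}I(\sigma_\pm>a)-E_{\pm,i,0}I(\sigma_{\pm,0}>a)\|_1$, and set
\[
\|\theta-\theta_0\|_1=\|\rho-\rho_0\|_1+\max_i\Delta_{+,i}+\max_i\Delta_{-,i}.
\]
Define $\|\theta-\theta_0\|_{\rm ave}$ in the same way, with averages over $i$ in place of the maxima.
\end{definition}

This is the distance that LLK spell out in the proof of their Lemma 7, with sums over voxels read as averages, and with one change: a field is set to zero where it is inactive. If $a\le\omega$, then $\sigma_\pm>a$ simply means $\pm\rho>0$, both for the truth and for every draw from \eqref{eq:prior}. For normalized draws, $a$ acts as a minimum effect size.

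\begin{definition}
For $\eta>0$, let $\Theta^\eta=\{\theta:\|\sigma-\bar\sigma\|\le\eta\}$. This set contains $\Theta$.
\end{definition}

\subsection{Model identifiability and large support}

The first proposition explains why the original statement has to be amended.

\begin{proposition}\label{prop:false}
Suppose $n\ge2$ and the fraction of voxels in $\R_{-1}$ stays away from zero.
\begin{enumerate}
\item[(i)] Under \eqref{eq:prior}, $\Theta$ has prior and posterior probability zero.
\item[(ii)] If $E_{+,i}$ is compared with $E_{+,i,0}$ on $\R_{-1}$, as in LLK, then no prior is consistent at every truth satisfying Assumption~\ref{as:truth}.
\item[(iii)] Under \eqref{eq:prior}, the posterior of the unnormalized $\rho$ is inconsistent at some truth satisfying Assumption~\ref{as:truth}, with $C_v=n$ or with $C_v=n/4$.
\end{enumerate}
The truths in (ii) and (iii) can be chosen to satisfy the assumptions of LLK as well.
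\end{proposition}

After the amendments, the mean determines the parameter in a Lipschitz manner.

\begin{proposition}\label{prop:id}
(Identifiability) Under Assumption~\ref{as:truth}, there is a constant $K$ such that, for every $\theta$ and $i$,
\begin{gather}
\|\bar\sigma-\sigma_0\|\le\|\mu-\mu_0\|/c,\label{eq:id1}\\
\|\rho-\rho_0\|_1+\Delta_{+,i}+\Delta_{-,i}\le K\big(\|\sigma-\sigma_0\|+\|\mu_i-\mu_{i,0}\|\big).\label{eq:id2}
\end{gather}
\end{proposition}

Prior mass is therefore needed only near the true mean. A constant factor for each of the $2n+1$ processes is enough.

\begin{theorem}\label{thm:support}
(Large Support) Under Assumptions \ref{as:truth}--\ref{as:design}, for each $\delta>0$ there is $p>0$ such that $\pr(\|\mu-\mu_0\|\le\delta)\ge p^{2n+1}$ for all large $m$.
\end{theorem}

\subsection{Posterior consistency}

The following assumption is used only in the last part of the main theorem. Let $\hat\kappa$ denote the spectral density of $\kappa$.

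\begin{assumption}\label{as:extra}
At least one of the following holds.
\begin{enumerate}
\item[(a)] For each $u\in\mathbb R^d$ there is $L_u<\infty$ with $\hat\kappa(\lambda+u)\le L_u\hat\kappa(\lambda)$ for all $\lambda$.
\item[(b)] No subject is isolated: for each $t>0$ there is $\beta>0$ such that, for every $i$, at least $\beta n$ subjects $k$ satisfy $\|\mu_{k,0}-\mu_{i,0}\|\le t$.
\end{enumerate}
\end{assumption}

The Mat\'ern kernel that LLK specify for their prior has $\hat\kappa(\lambda)\propto(2\gamma_1/\gamma_2^2+\lambda\trans\lambda)^{-\gamma_1-d/2}$. It satisfies (a) for all $\gamma_1,\gamma_2>0$, and so do products of one-dimensional Mat\'ern kernels.

\begin{theorem}\label{thm:main}
(Posterior Consistency) Consider model \eqref{eq:model} with prior \eqref{eq:prior}, under Assumptions \ref{as:truth}--\ref{as:design}. For each $\epsilon>0$, the following limits hold in probability under $\theta_0$.
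\begin{enumerate}
\item[(i)] $\pr(\|\bar\theta-\theta_0\|_{\rm ave}<\epsilon\mid Y)\to1$. In particular, $\pr(\|\bar\rho-\rho_0\|_1<\epsilon\mid Y)\to1$.
\item[(ii)] There is $\eta>0$ such that $\pr(\theta\in\Theta^\eta,\ \|\theta-\theta_0\|_1\ge\epsilon\mid Y)\to0$.
\item[(iii)] If $\kappa$ is a Mat\'ern kernel, or more generally if Assumption~\ref{as:extra} holds, then
\[
\pr(\|\bar\theta-\theta_0\|_1<\epsilon\mid Y)\to1.
\]
\end{enumerate}
\end{theorem}

We add three remarks. First, LLK take for granted that the posterior lives on $\Theta$. If this holds even asymptotically, in that $\pr(\Theta^\eta\mid Y)\to1$ for every $\eta>0$, then (ii) yields their conclusion $\pr(\|\theta-\theta_0\|_1<\epsilon\mid Y)\to1$ for every kernel they allow. Parts (i) and (iii) do not rely on this premise.

Second, the result has limits. When both the premise and Assumption~\ref{as:extra} fail, as can happen with a squared exponential kernel and an outlying subject, we control $\bar\rho$ and the average over subjects, but not the maximum. We do not treat $C_v=o(n)$. Also, our distances are taken over the voxels, as in the proof of LLK. Their assumptions do not make the voxels fill $\B$, and we claim nothing about values between voxels.

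Third, the sets $\{\bar\sigma_\pm>a\}$ misclassify a fraction of at most $2\|\bar\sigma-\sigma_0\|^2/a^2$ of the voxels, and the proof shows that this tends to zero under the posterior. Exact recovery of the sign of $\rho_0$ on all of $\B$, which is Theorem 3 of LLK, is impossible. By continuity it would force $\xi(v)=\omega$ at a fixed point $v\in\overline\R_1\setminus\R_1$, an event of prior probability zero.

\section*{Supplementary Materials}

Appendix A proves the propositions and theorems. Appendix B proves three lemmas, the last of which is needed only for Theorem~\ref{thm:main}(iii).

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:false}}

(i) For fixed $v$, the sum in \eqref{eq:constraint} has a continuous prior distribution. The posterior is absolutely continuous with respect to the prior.

(ii) Take any admissible $\rho_0$ and all $E_{\pm,i,0}\equiv1$. Form a second truth by replacing $(E_{+,1,0},E_{+,2,0})$ with $\sqrt2(\cos\phi,\sin\phi)$, where $\phi$ is smooth, equal to $\pi/4$ on $\R_1$, and equal to $5\pi/4$ on $\R_{-1}$. Both truths have $C_v=n$ and give the same law of $Y$. Their fields $E_{+,1,0}$ differ by $2$ on $\R_{-1}$, so their $\epsilon$-neighborhoods are disjoint for small $\epsilon$. The posterior cannot concentrate on both. This also applies if the norm is a Lebesgue integral.

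(iii) Compare the first truth in (ii) with the one having amplitudes $2\sigma_{\pm,0}$ and fields identically $1/2$. The law of $Y$ is the same, while the correlation functions differ by at least a positive constant on $\R_{-1}$. \eop

\subsection{Proof of Proposition \ref{prop:id}}

The Euclidean lengths of $\{\mu_{\pm,i}(v)\}_{i\le n}$ and $\{\mu_{\pm,i,0}(v)\}_{i\le n}$ are $C_v^{1/2}\bar\sigma_\pm(v)$ and $C_v^{1/2}\sigma_{\pm,0}(v)$. By the triangle inequality,
\[
(\bar\sigma_\pm-\sigma_{\pm,0})^2\le(c^2n)^{-1}\sum_{i=1}^n(\mu_{\pm,i}-\mu_{\pm,i,0})^2.
\]
Averaging over signs and voxels gives \eqref{eq:id1}.

Next fix a sign, a subject and a voxel, and drop them from the notation. Put $e=EI(\sigma>a)$ and $e_0=E_0I(\sigma_0>a)$, so that $\mu_0=\sigma_0e_0$. Then
\[
a|e-e_0|\le|\mu-\mu_0|+M|\sigma-\sigma_0|.
\]
Indeed, if $\sigma>a$, this follows from $\sigma(e-e_0)=\mu-\mu_0+(\sigma_0-\sigma)e_0$. If $\sigma\le a$, then $e=0$, and either $e_0=0$ or $\sigma_0-\sigma\ge a$. Moreover, the function $H$ in \eqref{eq:rho} has Lipschitz constant at most $1/\tau_1+1/\tau_2$. Averaging over voxels gives \eqref{eq:id2}. \eop

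\subsection{Proof of Theorem \ref{thm:support}}

Let $\chi(v)=\min\{1,\mathrm{dist}(v,\R_0)/r\}$. The functions $(1-\chi)\mu_{\pm,i,0}$ are bounded by $M^2$ and vanish unless $0<\mathrm{dist}(v,\R_0)<r$. By \eqref{eq:layer}, we can fix $r$ so that $\|\mu_0-\chi\mu_0\|\le\delta/2$ for large $m$.

The functions $\chi\sigma_{\pm,0}$ are continuous on $\B$. Hence the functions $E^*_{\pm,i}=\chi\mu_{\pm,i,0}/(\omega+1)$ are uniformly bounded and equicontinuous. Since $\R_1$ and $\R_{-1}$ have disjoint closures, there is a continuous $\xi^*$ with $|\xi^*|\le\omega+1$ that equals $\pm(\omega+1)$ on $\R_{\pm1}$.

Suppose $\xi$ and all the $E_{\pm,i}$ are uniformly within $t<1$ of these targets. Then $\sigma_\pm\le\omega+2$ everywhere, and $|\sigma_\pm-\omega-1|\le t$ on $\R_{\pm1}$, outside of which $E^*_{\pm,i}$ vanishes. Therefore
\[
|\mu_{\pm,i}-\chi\mu_{\pm,i,0}|
=|\sigma_\pm(E_{\pm,i}-E^*_{\pm,i})+(\sigma_\pm-\omega-1)E^*_{\pm,i}|
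\le(\omega+2+M^2)t.
\]
Choose $t$ to make this at most $\delta/2$. By Lemma~\ref{lem:gp}, each of the $2n+1$ independent processes meets its requirement with probability at least some $p>0$. \eop

\subsection{Proof of Theorem \ref{thm:main}}

Call a sequence of events $A$ {\it negligible} if $\Ebb_0\,\pr(A\mid Y)\to0$.

\medskip
\noindent{\it Step 1: all subjects together.}
For fixed $p,\delta>0$, we have $p^{2n+1}\ge e^{-2\delta mn}$ once $m$ is large. By Theorem~\ref{thm:support}, Lemma~\ref{lem:chi} thus applies with $N=2mn$. For every $t>0$ it shows that
\begin{equation}\label{eq:global}
A\text{ is negligible if }A=\{\|\mu-\mu_0\|>t\}\text{ or if }\pr(A)\le e^{-tmn}.
\end{equation}
Apply \eqref{eq:id2} to $\bar\theta$, average over $i$, and use \eqref{eq:id1}. This gives $\|\bar\theta-\theta_0\|_{\rm ave}\le K(1+1/c)\|\mu-\mu_0\|$, which proves (i).

\medskip
\noindent{\it Step 2: one subject at a time.}
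By \eqref{eq:id2}, every $\theta$ satisfies
\begin{equation}\label{eq:max}
\|\theta-\theta_0\|_1\le2K\big(\|\sigma-\sigma_0\|+\max_i\|\mu_i-\mu_{i,0}\|\big).
\end{equation}
Put $t=\epsilon/(5K)$, and let $\delta$ be the number that Lemma~\ref{lem:chi} assigns to $t$. Consider the following event, which depends only on $\xi$:
\begin{equation}\label{eq:G}
\G=\Big\{\min_i\pr(\|\mu_i-\mu_{i,0}\|\le\delta\mid\xi)\ge e^{-2\delta m}\Big\}.
\end{equation}
Suppose $\pr(\G)>0$. Let $Y^{(i)}$ be the data without subject $i$, and let $\Pi_i=\pr(\cdot\mid\G,Y^{(i)})$. Neither $\G$ nor the likelihood of $Y^{(i)}$ involves $E_{\pm,i}$. Under $\Pi_i$ these two fields therefore keep their prior law and remain independent of $\xi$, so that
\[
\Pi_i(\|\mu_i-\mu_{i,0}\|\le\delta)\ge e^{-2\delta m}.
\]
Updating $\Pi_i$ with the data of subject $i$ gives $\pr(\cdot\mid\G,Y)$, and these data are independent of $Y^{(i)}$ under $\theta_0$. Apply Lemma~\ref{lem:chi} with $N=2m$, conditionally on $Y^{(i)}$, and sum over $i$:
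\begin{equation}\label{eq:loo}
\Ebb_0\,\pr\Big(\G,\ \max_i\|\mu_i-\mu_{i,0}\|>t\ \Big|\ Y\Big)\le2ne^{-2\delta m}\to0.
\end{equation}
The bound is trivial if $\pr(\G)=0$.

\medskip
\noindent{\it Step 3: the event $\G$.}
For (ii), let $2\eta=\min\{t,\delta/(2M+1)\}$, which is less than one. By \eqref{eq:id1} and \eqref{eq:global}, outside a negligible event every $\theta\in\Theta^\eta$ has $\|\sigma-\sigma_0\|\le2\eta$. For such a $\sigma$, the conditions $\|E_{\pm,i}-E_{\pm,i,0}\|_\infty\le2\eta$ for both signs imply
\[
\|\mu_i-\mu_{i,0}\|\le(M+1)\|\sigma-\sigma_0\|+2M\eta\le\delta.
\]
By Lemma~\ref{lem:gp}, the prior probability of these conditions is bounded below by a positive constant. Hence $\{\|\sigma-\sigma_0\|\le2\eta\}\subset\G$ for large $m$. By \eqref{eq:max} and \eqref{eq:loo}, we then have $\|\theta-\theta_0\|_1\le4Kt<\epsilon$ on $\Theta^\eta$, outside a negligible event. This proves (ii).

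For (iii), the complement of $\G$ is negligible by Lemma~\ref{lem:extra}, and $\{\|\bar\sigma-\sigma_0\|>t\}$ is negligible by \eqref{eq:id1} and \eqref{eq:global}. Apply \eqref{eq:max} to $\bar\theta$ and use \eqref{eq:loo}. \eop

\section{Additional Lemmas}

\begin{lemma}\label{lem:chi}
For $t>0$ and $b\ge1$, there is $\delta\in(0,1)$, depending only on $t$ and $b$, with the following property. Consider a model $Z\sim\mathrm N\{x(\theta),\Sigma\}$ in $\mathbb R^N$ with true mean $x_0$, where $\Sigma$ is known and has eigenvalues in $[b^{-2},b^2]$. Let $\Pi$ be any prior with $\Pi(\|x-x_0\|\le\delta)\ge e^{-\delta N}$. Then
\[
\Ebb_0\,\Pi(A\mid Z)\le2e^{-\delta N}
\]
for $A=\{\|x-x_0\|>t\}$, and also for every $A$ with $\Pi(A)\le e^{-tN}$.
\end{lemma}

\noindent{\it Proof:}
The map $Z\mapsto\Sigma^{-1/2}(Z-x_0)$ changes distances by a factor of at most $b$. We may thus assume $x_0=0$, $\Sigma=I_N$ and $t\le1$; the general case follows by using $\min(t/b,1)$ for $t$ and dividing the resulting $\delta$ by $b$. Put
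\[
u=t^2/5,\qquad\delta=u^2/8,\qquad\Omega=\{\|Z\|^2\le1+2u\}.
\]
Let $P_x$ and $\Ebb_x$ refer to $Z\sim\mathrm N(x,I_N)$. For $|s|\le1/2$ we have $-\log(1-s)\le s+s^2$, so
\[
\Ebb_x\,e^{sN\|Z\|^2/2}
=(1-s)^{-N/2}\exp\Big\{\frac{sN\|x\|^2}{2(1-s)}\Big\}
\le\exp\Big\{\frac N2\Big(s+s^2+\frac{s\|x\|^2}{1-s}\Big)\Big\}.
\]
Markov's inequality with $s=u$ gives $P_0(\Omega^c)\le e^{-Nu^2/2}=e^{-4\delta N}$. With $s=-u$ and $\|x\|>t$, it gives
\[
P_x(\Omega)\le\exp\Big\{\frac N2\Big(3u^2-\frac{5u^2}{1+u}\Big)\Big\}\le e^{-4\delta N}.
\]

Let $\Lambda=\exp(x\trans Z-N\|x\|^2/2)$ be the likelihood ratio. On $\Omega$ we have $\|Z\|\le3/2$, so the Cauchy--Schwarz inequality gives $\Lambda\ge e^{-2\delta N}$ whenever $\|x\|\le\delta$. Hence $\int\Lambda\,d\Pi\ge e^{-3\delta N}$ on $\Omega$. By Bayes' formula and Fubini's theorem,
\[
\Ebb_0\,\Pi(A\mid Z)\le P_0(\Omega^c)+e^{3\delta N}\int_AP_x(\Omega)\,d\Pi.
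\]
For either kind of $A$, the integral is at most $e^{-4\delta N}$. \eop

\medskip
The next lemma is a standard support property \citep[cf.][]{TG,MXZ}. We include the argument for completeness.

\begin{lemma}\label{lem:gp}
Let $W\sim\mathrm{GP}(0,\kappa)$, with $\kappa$ as in Assumption~\ref{as:kernel}. If $\mathcal F$ is a uniformly bounded and equicontinuous family on $\B$, then $\inf_{f\in\mathcal F}\pr(\|W-f\|_\infty<t)>0$ for every $t>0$.
\end{lemma}

\noindent{\it Proof:}
The support of a centered Gaussian measure on a separable Banach space is a closed linear subspace \citep[Lemma 5.1]{VZ}. Suppose a finite signed measure $\nu$ on $\B$ annihilates the support of $W$ in $C(\B)$. Then $0=\mathrm{var}(\int W\,d\nu)=\int|\hat\nu|^2\hat\kappa$, where $\hat\nu$ is the Fourier transform of $\nu$. Since $\hat\kappa$ is continuous, nonnegative and positive at the origin, $\hat\nu$ vanishes near the origin. It is analytic, so $\nu=0$. By the Hahn--Banach theorem, the support is all of $C(\B)$. Finally, $\mathcal F$ is covered by finitely many balls of radius $t/2$, by the Arzel\`a--Ascoli theorem, and each has positive probability. \eop

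\begin{lemma}\label{lem:extra}
Under Assumptions \ref{as:truth}--\ref{as:extra}, the complement of the event $\G$ in \eqref{eq:G} is negligible for every $\delta\in(0,1)$.
\end{lemma}

\noindent{\it Proof:}
Given $\xi$, the $\mu_i$ are a priori independent $\mathrm N(0,S)$ vectors. Here $S$ is block diagonal, and its two blocks have entries $\sigma_\pm(v_j)\kappa(v_j-v_l)\sigma_\pm(v_l)$. Put $T=(I_{2m}+S)^{1/2}$ and
\[
\ell=m^{-1}\log\det T\ge0,\qquad Q(f)=\|T^{-1}f\|\le\|f\|,\qquad q^2=n^{-1}\sum_{k=1}^nQ(\mu_{k,0})^2.
\]
A Gaussian integral under the prior gives
\begin{equation}\label{eq:gauss}
\Ebb\big(e^{-m\|\mu_i-f\|^2}\mid\xi\big)=e^{-m\{\ell+Q(f)^2\}},\qquad f\in\mathbb R^{2m}.
\end{equation}
Thus $\exp\{mn(\ell+q^2-\|\mu-\mu_0\|^2)\}$ has prior mean one. By Markov's inequality, the event $\ell+q^2>\|\mu-\mu_0\|^2+t$ has prior probability at most $e^{-tmn}$. By both parts of \eqref{eq:global}, the event $\ell+q^2>t$ is negligible for every $t>0$.

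We claim that for each $t>0$ there is a constant $L(t)$, not depending on $\xi$, such that
\begin{equation}\label{eq:transfer}
\max_iQ(\mu_{i,0})\le L(t)q+M^2t.
\end{equation}
Granting this, $\ell+\max_iQ(\mu_{i,0})^2\le\delta^2/2$ outside a negligible event. There \eqref{eq:gauss} yields, for all $i$ and large $m$,
\[
\pr(\|\mu_i-\mu_{i,0}\|\le\delta\mid\xi)\ge e^{-m\delta^2/2}-e^{-m\delta^2}\ge e^{-2\delta m},
\]
as required. It remains to prove \eqref{eq:transfer}.

Under Assumption~\ref{as:extra}(b), we have $Q(\mu_{i,0})\le Q(\mu_{k,0})+t$ for at least $\beta n$ indices $k$. Averaging over them gives \eqref{eq:transfer} with $L(t)=1/\beta$.

Under Assumption~\ref{as:extra}(a), the kernel $\cos\{u\trans(v-v')\}\kappa(v-v')$ has spectral density $\{\hat\kappa(\lambda+u)+\hat\kappa(\lambda-u)\}/2\le L^2\hat\kappa(\lambda)$, for some $L\ge1$ depending only on $u$. Expanding the cosine shows that $\{L^2-g(v)g(v')\}\kappa(v-v')$ is positive semidefinite for $g(v)=\cos(u\trans v)$ and for $g(v)=\sin(u\trans v)$. Let $D$ be the diagonal matrix that multiplies one block by $g$ and the other by zero. Then $DT^2D\preceq L^2T^2$, so $T^{-1}DT$ has operator norm at most $L$. This says that $Q(Df)\le LQ(f)$. By the triangle inequality, every pair $g=(g_+,g_-)$ of trigonometric polynomials, acting by pointwise multiplication, satisfies $Q(gf)\le L_gQ(f)$ with $L_g$ depending only on $g$.

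Now the constraint \eqref{eq:constraint} gives
\[
\mu_{i,0}=n^{-1}\sum_{k=1}^ng_{ik}\,\mu_{k,0},\qquad g_{\pm,ik}=nE_{\pm,i,0}E_{\pm,k,0}/C_v.
\]
The pairs $g_{ik}$ are uniformly bounded and equicontinuous, by Assumption~\ref{as:truth}(b) and \eqref{eq:constraint}. By the Arzel\`a--Ascoli and Stone--Weierstrass theorems, each lies uniformly within $t$ of a member of one fixed finite set of pairs of trigonometric polynomials. Let $L(t)$ be the largest $L_g$ over this set. Then $Q(g_{ik}\mu_{k,0})\le L(t)Q(\mu_{k,0})+M^2t$, and averaging over $k$ gives \eqref{eq:transfer}. \eop

\end{document}
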